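# The naive bootstrap gives valid uniform confidence bands for the Grenander estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** The nonparametric bootstrap is inconsistent for the Grenander estimator at a point. We show that it nevertheless yields valid uniform confidence bands. With an arbitrarily small inflation and a nominal level tending slowly to one, the bootstrap band is asymptotically valid uniformly over all non-increasing densities that are bounded below just beyond the interval of interest. No smoothness or continuity is needed. If the slope of the density is bounded away from zero and infinity, the uninflated band is valid at any fixed level and its width is of minimax order. If the slope is also continuous, the half-width is asymptotically $(1+\sqrt2)^{2/3}\approx1.80$ times the actual uniform error. We prove that the smallest factor compatible with uniform validity is $4^{1/3}\approx1.59$, and we attain it with an explicit band that is valid for every monotone density and every sample size.

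## 1. Introduction

Let $X_1,\ldots,X_n$ be an i.i.d. sample from a non-increasing density $f$ on $(0,\infty)$, with distribution function $F$ and empirical distribution function $\mathbb F_n$. The maximum likelihood estimator $\hat f_n$ of $f$ is the left derivative of the least concave majorant of $\mathbb F_n$ (Grenander [6]). Let $\mathbb F_n^*$ and $\hat f_n^*$ be the same objects computed from $n$ draws with replacement from the data.

Kosorok [9] and Sen, Banerjee and Woodroofe [11] proved that this bootstrap is inconsistent at a point. The known repairs smooth, subsample or reshape the criterion, and each needs a tuning parameter (see [9, 11] and Cattaneo, Jansson and Nagasawa [2]).

Kosorok singled out uniform confidence bands for $\hat f_n$ as a pressing open problem. He also asked whether such bands exist under assumptions weak enough that $\hat f_n$ remains rate optimal. Durot, Kulikov and Lopuhaä [5] found the Gumbel limit of the uniform error. Their band requires an estimate of $f'$ and Hölder continuity of $f'$, under which kernel estimators converge faster than $\hat f_n$. Bands that use monotonicity alone can be built from simultaneous bounds on local averages. This was done by Hengartner and Stark [7] for densities, and by Dümbgen [3] and Yang and Barber [12] in regression models. We know of no validity result for the naive bootstrap in the uniform norm.

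We show that the inconsistent bootstrap itself answers Kosorok's question. Fix $J=[a,b]$ with $0<a<b$, write $P^*$ for probability given the data, and define

$$M_n=\sup_J|\hat f_n-f|,\qquad M_n^*=\sup_J|\hat f_n^*-\hat f_n|,\qquad Q_n(\gamma)=\inf\{y:P^*(M_n^*>y)\le\gamma\}.$$

The bootstrap band is $\hat f_n\pm Q_n(\gamma)$.

The reason it works is as follows. The estimator can overshoot $f$ only if the data to the left of some point are dense. The first such point is a stopping time, so the data to its right are typical and $\hat f_n$ quickly falls back to $f$. A large error therefore comes with a steep drop of $\hat f_n$ of at least about the same height. Resampling moves the drop sideways, and the uniform norm then registers its full height.

In Section 2 we prove validity without smoothness. In Section 3 we determine the width of the band. In Section 4 we find the smallest half-width that any uniformly valid band around $\hat f_n$ can have. Section 5 discusses limitations and open questions.

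We write $H(r,s]=H(s)-H(r)$ and use three standard facts (see [10]). The first is

$$\hat f_n(t)=\inf_{0\le r<t}\,\sup_{s\ge t}\frac{\mathbb F_n(r,s]}{s-r}=\sup_{s\ge t}\,\inf_{0\le r<t}\frac{\mathbb F_n(r,s]}{s-r}.\tag{1.1}$$

Second, call a maximal interval of constancy of $\hat f_n$ a *block*. If $\hat f_n=\lambda$ on the block $(\sigma,\tau]$, then

$$\mathbb F_n(r,\tau]\ge\lambda(\tau-r)\quad(0\le r<\tau),\qquad \mathbb F_n(\sigma,s]\le\lambda(s-\sigma)\quad(s>\sigma).\tag{1.2}$$

The third is Marshall's lemma: taking the least concave majorant does not increase the uniform distance to a concave function.

## 2. Uniform error without smoothness

The only assumption in this section is the following, for a fixed $\delta>0$:

A1. $f$ is non-increasing and $f(b+\delta)\ge\delta$.

Thus $f$ may have jumps, cusps, flat pieces and a singular part, and it may be unbounded.

**Theorem 2.1.** *Suppose $\log(1/\gamma_n)/\log\log n\to\infty$. Then, for every $\epsilon>0$,*

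$$\inf_{f\text{ satisfying A1}}P\{M_n\le(1+\epsilon)Q_n(\gamma_n)\}\to1.$$

One may take $\gamma_n=\exp(-\sqrt{\log n})$, for example. The proof also allows $Q_n(\gamma_n)$ to be replaced by the largest of $\lceil1/\gamma_n\rceil$ replicates of $M_n^*$. We need three lemmas, the first of which is classical.

**Lemma 2.1.** *Let $H_m$ be the empirical distribution of $m$ draws from any distribution $H$ on $\mathbb R$. Let $r\in\mathbb R$, $0<\theta\le1$ and $d>0$. With probability at least $1-8e^{-m\theta d}$,*

$$|H_m(I)-H(I)|\le\theta H(I)+d\quad\text{for all }I=(r,s]\text{ and all }I=(s,r].$$

*Proof.* By the quantile transformation we may take $H$ uniform. For a unit rate Poisson process $N$, the processes $\exp\{\pm\theta N(y)-y(e^{\pm\theta}-1)\}$ are martingales. Since $e^{\pm\theta}-1\le\pm\theta+\theta^2$, each of the events $\{\pm(N(y)-y)>\theta y+md\text{ for some }y\}$ has probability at most $e^{-m\theta d}$. Each event is monotone in the set of points, and $m$ is a median of the Poisson($m$) law. Fixing the sample size therefore costs a factor of at most 2. There are two signs and two directions. □

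For the rest of this section, $c$ and $C$ denote positive constants depending only on $a,b,\delta$. We fix $\eta>0$, small in terms of these constants, and take $n$ large. Choose $z=z_n\le\log n$ with $z/\log\log n\to\infty$ and $z=o(\log(1/\gamma_n))$. Put

$$u_0=\sqrt{z/(\eta n)},\qquad x_u=z/(nu^2).$$

We consider heights $u\in[u_0,1/a]$, for which $x_u\le\eta$. The event $\Omega_n=\{\|\mathbb F_n-F\|_\infty\le z^{1/4}n^{-1/2}\}$ has probability tending to one, and $z^{1/4}n^{-1/2}=o(u_0)$.

Under A1 we have $\delta\le f\le1/a$ and $\hat f_n\le 1/a$ on $J$, as well as $F(a)\ge a\delta$ and $1-F(b)\ge\delta^2$. By concavity, $F(I)\le|I|/a$ for every interval $I\subset[0,\infty)$ with an endpoint in $J$.

Call $r\in J$ *$u$-regular on the right* if

$$|\mathbb F_n(I)-F(I)|\le\eta u(|I|+x_u)\quad\text{for all }I=(r,s].$$

Regularity on the left is defined in the same way with $I=(s,r]$.

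**Lemma 2.2.** *A fixed $r\in J$ is $u$-regular on both sides with probability at least $1-8e^{-c\eta^2z}$. If $\tau$ is a stopping time for the data read from left to right, then*

$$P\{\Omega_n,\ \tau\in J,\ \tau\text{ is not }u\text{-regular on the right}\}\le8e^{-c\eta^2z}.$$

*The same holds with left and right interchanged.*

*Proof.* Use Lemma 2.1 with $\theta=a\eta u/2$ and $d=\eta ux_u/2$. This gives the first claim.

Given the data up to $\tau$, the remaining $m=n(1-\mathbb F_n(\tau))$ observations are i.i.d. from $F$ conditioned on $(\tau,\infty)$. Suppose $\tau\in J$ and $|\mathbb F_n(\tau)-F(\tau)|\le z^{1/4}n^{-1/2}$. Then $m\ge cn$, and $\omega=m/\{n(1-F(\tau))\}$ equals $1+o(u_0)$. Lemma 2.1, applied conditionally, gives

$$|\mathbb F_n(I)-F(I)|\le(|\omega-1|+\theta\omega)F(I)+d$$

with the required probability, and this implies regularity. In the other direction the interval $(s,\tau]$ may also contain an observation at $\tau$, which adds $1/n\le d$. □

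We bound bootstrap probabilities from below by reweighting. Let $w\ge0$ satisfy $\bar w=\int w\,d\mathbb F_n\ge1/2$. Suppose an event $E$ has probability at least $1/2$ when the bootstrap sample is drawn from $w\,d\mathbb F_n/\bar w$. The likelihood ratio has second moment $(\int w^2d\mathbb F_n/\bar w^2)^n$ under $P^*$, so the Cauchy–Schwarz inequality gives

$$P^*(E)\ge\tfrac14\exp\Big\{-4n\int(w-1)^2d\mathbb F_n\Big\}.\tag{2.1}$$

The next lemma says that the bootstrap can move a drop.

**Lemma 2.3.** *Let $x=x_u$, $[r,r+3x]\subset J$ and $0\le\lambda\le1/a$. Suppose that $|\lambda-f|\le24u$ on $(r,r+3x]$, that $r$ is $u$-regular on the right, and that*

$$\mathbb F_n(s,r]\ge\lambda(r-s)-\eta u(r-s+x)\quad(0\le s<r).\tag{2.2}$$

*Then $P^*\{M_n^*\ge\lambda-f(r+x)-C\eta u\}\ge e^{-Cz}$.*

*The mirror image also holds. In it the interval is $[r-3x,r]$, the point $r$ is regular on the left, (2.2) becomes $\mathbb F_n(r,s]\le\lambda(s-r)+\eta u(s-r+x)$ for $s>r$, and the lower bound on $M_n^*$ is $f(r-x)-\lambda-C\eta u$.*

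*Proof.* Put $t=r+2x$. By (1.1) and regularity,

$$\hat f_n(t)\le\sup_{s\ge t}\frac{\mathbb F_n(r+x,s]}{s-r-x}\le f(r+x)+5\eta u.$$

Let $w=\lambda/f$ on $(r,r+3x]$ and $w=1$ elsewhere, and let $dG=w\,d\mathbb F_n$. Since $|w-1|\le Cu$ and $\mathbb F_n(r,r+3x]\le Cx$,

$$|\bar w-1|\le Cux\le C\eta u\le\tfrac12,\qquad n\int(w-1)^2d\mathbb F_n\le Cz.$$

On $(r,r+3x]$ the function $w$ is monotone and bounded by $C$. Integration by parts and regularity thus give $|G(s,r+3x]-\lambda(r+3x-s)|\le C\eta ux$ for $r\le s\le r+3x$. Together with (2.2), this yields

$$G(s,r+3x]\ge(\lambda-C\eta u)(r+3x-s)\quad(0\le s<t).$$

Draw the bootstrap sample from $G/\bar w$, and apply Lemma 2.1 with $\theta=a\eta u$ and $d=\eta ux$. With probability at least $1/2$, the last display holds for $\mathbb F_n^*$ with a larger $C$. Then $\hat f_n^*(t)\ge\lambda-C\eta u$ by (1.1), and (2.1) gives the claim.

For the mirror image, take $t=r-2x$ and $w=\lambda/f$ on $(r-3x,r]$. Bound $\hat f_n(t)$ below using the intervals $(s,r-x]$, and bound $\hat f_n^*(t)$ above using the intervals $(r-3x,s]$. □

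*Proof of Theorem 2.1.* Fix a height $u$, and write $x=x_u$ and $u'=(1+9\eta)u$. We first show that on $\Omega_n$, outside an event of probability $Ce^{-c\eta^2z}$,

$$M_n>u'\quad\Longrightarrow\quad P^*\{M_n^*\ge(1-C\eta)u\}\ge e^{-Cz}.\tag{2.3}$$

*Case 1: $f(r)-f(r+x)\ge u$ for some $[r,r+x]\subset J$.* Suppose $r$ lies in the left half of $J$. Otherwise use the mirror argument, starting from $r+x$.

Start with $v=u$. If $f(r)-f(r+3x_v)>24v$, divide $[r,r+3x_v]$ into twelve intervals of length $x_{2v}$. On one of them $f$ drops by at least $2v$. Replace $r$ by the left endpoint of that interval and $v$ by $2v$, and repeat. The procedure stops because $v\le f(r)\le1/a$. It stays in $J$ because the lengths $3x_v$ sum to at most $4x\le4\eta$. We end with nonrandom $r$ and $v\ge u$ such that

$$f(r)-f(r+x_v)\ge v,\qquad f(r)-f(r+3x_v)\le24v.$$

By Lemma 2.2 we may assume that $r$ is $v$-regular on both sides. Lemma 2.3 then applies at height $v$ with $\lambda=f(r)$, and (2.3) follows.

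*Case 2: $f(r)-f(r+x)<u$ for all $[r,r+x]\subset J$.* We may assume that $a$ and $b$ are $u$-regular on both sides. For $t\in[b-3x,b]$, regularity at $b$ gives

$$\hat f_n(t)\le\sup_{s\ge t}\frac{\mathbb F_n(t-x,s]}{s-t+x}\le f(t-x)+9\eta u<f(t)+u'.\tag{2.4}$$

Let $\tau$ be the first observation $s\ge a$ such that

$$\mathbb F_n(r,s]\ge\{f(s\wedge b)+u'\}(s-r)\quad\text{for all }0\le r<s.$$

This is a stopping time. Suppose $\hat f_n(t)\ge f(t)+u'$ for some $t\in J$. By (1.2) the right endpoint of the block containing $t$ satisfies the condition, so $\tau<\infty$. By (1.1), $\hat f_n(\tau\wedge b)\ge f(\tau\wedge b)+u'$, and so (2.4) forces $\tau<b-3x$.

By Lemma 2.2 we may assume that $\tau$ is $u$-regular on the right. Take $r=\tau$ and $\lambda=f(\tau)+u'\le\hat f_n(\tau)\le1/a$. Then $|\lambda-f|\le u'+3u$ on $(r,r+3x]$, and Lemma 2.3 gives (2.3).

If instead $\hat f_n(t)\le f(t)-u'$ for some $t\in J$, let $\sigma$ be the last point $r<b$ among $0,X_1,\ldots,X_n$ such that $\mathbb F_n(r,s]\le\{f(r\vee a)-u'\}(s-r)$ for all $s>r$. This is a stopping time from right to left. Regularity at $a$ forces $\sigma\ge a+3x$ almost surely. The mirror image of Lemma 2.3 applies with $\lambda=f(\sigma)-u'\ge0$. This proves (2.3).

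Next we treat errors below $2u_0$. Let $p=Au_0$, with $A$ a large constant, and let $w=1+p\mathbf 1_{(0,b]}$. The distribution function

$$F_p=\frac{F+pF(\cdot\wedge b)}{1+pF(b)}$$

is concave, and $F_p(a,b]-F(a,b]\ge cp$. On $\Omega_n$, a sample drawn with weights $w$ satisfies $\|\mathbb F_n^*-F_p\|_\infty=o(u_0)$ with probability at least $1/2$. Marshall's lemma then gives $\int_J(\hat f_n^*-\hat f_n)\ge cp-o(u_0)$. For large $A$, (2.1) yields

$$P^*(M_n^*\ge2u_0)\ge e^{-Cz/\eta}.\tag{2.5}$$

Finally, apply (2.3) to the heights $(1+\eta)^ju_0\le1/a$, $j\ge0$. There are $O(\log n)$ of them, and $e^{-c\eta^2z}\log n\to0$. Since $M_n\le1/a$, (2.3) and (2.5) show that, with probability tending to one uniformly in $f$,

$$P^*\{M_n^*\ge(1-C\eta)M_n\}\ge e^{-Cz/\eta}>\gamma_n.$$

On this event $Q_n(\gamma_n)\ge(1-C\eta)M_n$. As $\eta$ can be taken arbitrarily small, the proof is complete. □

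## 3. Width of the bootstrap band

We begin with a bound that holds for every $f$.

**Lemma 3.1.** *Let $J'\subset(0,\infty)$ be a compact interval, let $4n^{-1}\log n\le x\le\frac14\min J'$, and put $\theta=2\sqrt{\log n/(nx)}$. With probability $1-O(1/n)$, both $\hat f_n(t)$ and $\hat f_n^*(t)$ lie in $[f(t+2x)-C\theta,\ f(t-2x)+C\theta]$ for all $t\in J'$. The constants depend only on $J'$.*

*Proof.* Apply Lemma 2.1 with $d=\theta x$ at the points of a grid of mesh $x$, first to $\mathbb F_n$ and then conditionally to $\mathbb F_n^*$. In (1.1), take a grid point $r\in[t-2x,t-x]$ for the upper bound and a grid point $s\in[t+x,t+2x]$ for the lower bound. □

In particular, if $f$ is Hölder of order $\beta\le1$ near $J$ and $\gamma_n\ge n^{-1/2}$, then $Q_n(\gamma_n)=O_P\{(\log n/n)^{\beta/(2\beta+1)}\}$. For precise results we use the following assumptions:

A2. $f$ is non-increasing, and on $[a-1/K,b+1/K]\subset(0,\infty)$ both $f$ and the quotients $\{f(s)-f(t)\}/(t-s)$, $s<t$, lie in $[1/K,K]$.

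A3. $f$ is continuously differentiable in a neighborhood of $J$.

For $J\subset(0,1)$, the basic assumptions of [9] imply A2 for some $K$. For large $K$, the minimax uniform rate over A2 is the Lipschitz rate

$$h=(\log n/n)^{1/3}.$$

**Theorem 3.1.** *Suppose $\sup_n\gamma_n<1$ and $\log(1/\gamma_n)=o(\log n)$. In particular, $\gamma_n$ may be constant. There is a $c=c(K,J)>0$ such that, for every $\epsilon>0$ and uniformly over A2,*

$$P\{1+c\le Q_n(\gamma_n)/M_n\le1+\sqrt2+\epsilon\}\to1,$$

*and $M_n$ is of exact order $h$. If A3 also holds, then in probability*

$$M_n/h\to\big(2\max_Jf|f'|\big)^{1/3},\qquad Q_n(\gamma_n)/M_n\to(1+\sqrt2)^{2/3}.$$

The constant for $M_n$ agrees with the one in [5]. From now on constants may depend on $K$ and $J$. For $t$ near $J$ and $0\le u=O(h)$, define

$$\psi^+_{t,u}=(f(t)+u-f)_+\mathbf 1_{(0,t]},\qquad\psi^-_{t,u}=(f-f(t)+u)_+\mathbf 1_{(t,\infty)},$$

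$$I_t^\pm(u)=\frac n{2f(t)}\int(\psi^\pm_{t,u})^2.$$

These are the large deviation costs of raising or lowering the estimator by $u$ at $t$. By A2 and monotonicity,

$$I_t^\pm(u)\asymp nu^3,\qquad\frac{d}{du}I_t^\pm(u)\le Cnu^2,\qquad I_t^\pm(\lambda u)\ge\lambda^2I_t^\pm(u)\quad(\lambda\ge1).\tag{3.1}$$

Put $I_t^{0,\pm}=I_t^\pm$, and for $q=1,2$ put

$$I_t^{q,\pm}(v)=\min_{0\le u\le v}\{I_t^\pm(u)/q+I_t^\mp(v-u)\}.$$

Let $T$ be the grid of mesh $h/\log n$ in $J$. Define $v_q$ by $S_q(v_q)=1$, where

$$S_q(v)=\sum_{t\in T}\sum_\pm\exp\{-I_t^{q,\pm}(v)\}.$$

Since $|T|=n^{1/3+o(1)}$, (3.1) gives $v_q\asymp h$. It also gives, for $0<\epsilon<1/2$,

$$S_q((1+\epsilon)v_q)\le n^{-c\epsilon},\qquad S_q((1-\epsilon)v_q)\ge n^{c\epsilon}.\tag{3.2}$$

Each summand here is at most $n^{-c}$. Grid points within $O(h)$ of $a$ or $b$ can therefore be added or removed freely.

**Proposition 3.1.** *Uniformly over A2, $M_n/v_0\to1$ and $M_n^*/v_2\to1$ in probability. Moreover, for each $\epsilon>0$ there is a $c'>0$ with $P\{M_n^*>(1+\epsilon)v_2\}=O(n^{-c'})$.*

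*Proof.* Write $\mathbb F_n=\Gamma_n\circ F$ and $\mathbb F_n^*=\Gamma_n'\circ\mathbb F_n$, where $\Gamma_n$ and $\Gamma_n'$ are independent uniform empirical distribution functions. By Komlós, Major and Tusnády [8], there is a Brownian motion $W$ such that, with probability $1-O(1/n)$,

$$\sup_y|\Gamma_n(y)-y-n^{-1/2}\{W(y)-yW(1)\}|\le Cn^{-1}\log n.$$

The same holds for $\Gamma'_n$ with an independent $W'$. Let $Z=n^{-1/2}W\circ F$ and $Z'=n^{-1/2}W'\circ F$.

By the Brownian modulus of continuity, replacing $n^{-1/2}W'\circ\mathbb F_n$ by $Z'$ costs $O(n^{-3/4}\log n)=o(h^2)$. Over intervals of length $O(h)$, the terms in $W(1)$ and $W'(1)$ are also $o(h^2)$. Hence, with probability $1-O(1/n)$, uniformly over intervals $I$ near $J$ of length $O(h)$,

$$\begin{gathered}\mathbb F_n(I)=F(I)+Z(I)+o(h^2),\qquad\mathbb F_n^*(I)=F(I)+Z(I)+Z'(I)+o(h^2),\\|Z(I)|+|Z'(I)|\le Ch^2\sqrt{|I|/h}+o(h^2).\end{gathered}\tag{3.3}$$

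By Lemma 3.1 with $x=h$, we may also assume that $\hat f_n$ and $\hat f_n^*$ are within $Ch$ of $f$ near $J$. By A2, their blocks there have length $O(h)$.

*Upper bounds.* Let $v=(1+\epsilon)v_2$, and suppose $\hat f_n^*(t)-\hat f_n(t)\ge v$ for some $t\in J$. The opposite sign is symmetric. Put $u_2=v\wedge(\hat f_n^*(t)-f(t))_+$ and $u_1=v-u_2$. Then $\hat f_n^*(t)\ge f(t)+u_2$ unless $u_2=0$, and $\hat f_n(t)\le f(t)-u_1$ unless $u_1=0$.

Let $t_2$ be the right endpoint of the block of $\hat f_n^*$ containing $t$, and let $t_1$ be the left endpoint of the block of $\hat f_n$ containing $t$. If $u_i=0$, take $t_i=t$ instead. Define

$$\varphi_2=(f(t)+u_2-f)_+\mathbf 1_{(0,t_2]},\qquad\varphi_1=(f-f(t)+u_1)_+\mathbf 1_{(t_1,\infty)}.$$

The function $\varphi_2$ is a positive mixture of indicators of intervals $(r,t_2]$ of length $O(h)$, with total weight $O(h)$. The same is true of $\varphi_1$ with intervals $(t_1,s]$. Integrating (1.2) over these mixtures and using (3.3) gives

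$$\Lambda\equiv\tfrac12\int\varphi_2\,d(Z+Z')-\int\varphi_1\,dZ\ge V-o(h^3),\qquad V\equiv\tfrac12\int\varphi_2^2+\int\varphi_1^2.\tag{3.4}$$

Round $t,t_1,t_2,u_2$ to grids of mesh $h/\log n$, keeping $t_1\le t\le t_2$ and $u_1+u_2=v$. By (3.3), this changes $\Lambda$ and $V$ by $o(h^3)$. For each $t\in T$ there remain $O(\log^3n)$ choices of the other parameters. For each fixed choice, $\Lambda$ is centered normal with variance

$$\frac{f(t)+o(1)}n\int\{(\varphi_2/2-\varphi_1)^2+\varphi_2^2/4\}\le\frac{f(t)+o(1)}n\,V.$$

Also $V\asymp h^3$ and $nV/(2f(t))\ge I_t^{2,+}(v)$. As $nh^3=\log n$, the event (3.4) has probability at most $n^{o(1)}\exp\{-I_t^{2,+}(v)\}$. Summing and using (3.2) gives the upper bound for $M_n^*$.

For $M_n$, only one function $\varphi$ is needed, built from the block of $\hat f_n$. The same argument applies with $\Lambda=\pm\int\varphi\,dZ$ and $V=\int\varphi^2$.

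*Lower bounds.* Let $v=(1-\epsilon)v_2$, and let $\kappa>0$ be small. Attach to $t\in T$ the window $[t-C_0h,t+C_0h]$, with $C_0$ large, and keep only the windows contained in $J$. Choose $u$ attaining $I_t^{2,+}(v)$, and define

$$g_1=f+\tfrac12\psi^+_{t,u}-\psi^-_{t,v-u},\qquad g_2=g_1+\tfrac12\psi^+_{t,u}+v\mathbf 1_{(t,t+\kappa h]}.$$

Both functions are non-increasing and agree with $f$ outside the window. Let $E_t^+$ be the event that, for all subintervals $I$ of the window,

$$\Big|Z(I)-\int_I(g_1-f)\Big|\le\kappa^2h^2,\qquad\Big|Z'(I)-\int_I(g_2-g_1)\Big|\le\kappa^2h^2.$$

The corresponding event centered at zero is symmetric, and its probability tends to one because $\sqrt{h/n}=o(h^2)$. The Cameron–Martin formula and Jensen's inequality give

$$P(E_t^+)\ge\frac12\exp\Big\{-\frac n2\int\frac{(g_1-f)^2+(g_2-g_1)^2}f\Big\}\ge n^{-C\kappa}\exp\{-I_t^{2,+}(v)\}.$$

Define $E_t^-$ symmetrically. Split the grid into $O(\log n)$ classes, each with disjoint windows. For small $\kappa$, (3.2) shows that $\sum_tP(E_t^\pm)\to\infty$ for some class and some sign. These events are independent, so one of them occurs with probability tending to one. Say it is $E_t^+$.

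Since blocks have length $O(h)$, the majorants of $\mathbb F_n$ and $\mathbb F_n^*$ agree on $[t,t+\kappa h]$ with the majorants of their restrictions to the window. By (3.3) and Marshall's lemma, they are within $3\kappa^2h^2$ of primitives of $g_1$ and $g_2$ there. Let $t'=t+\kappa h/2$. Comparing slopes with the chords on either side of $t'$ gives

$$|\hat f_n(t')-g_1(t')|+|\hat f_n^*(t')-g_2(t')|\le C\kappa h.$$

Thus $M_n^*\ge v-C\kappa h$, and $\kappa$ is arbitrarily small.

For $M_n$, take $v=(1-\epsilon)v_0$ and $g_1=f+\psi^+_{t,v}+v\mathbf 1_{(t,t+\kappa h]}$, or its mirror image, and impose no condition on $Z'$. □

*Proof of Theorem 3.1.* Proposition 3.1 and Markov's inequality give $Q_n(\gamma_n)/v_2\to1$ in probability. It remains to compare $v_2$ with $v_0$.

We have $I_t^{2,\pm}\le I_t^\pm/2$. By (3.1), $I_t^\pm((1+2c)v_0)\le2I_t^\pm(v_0)$ for a small $c>0$. Hence $v_2\ge(1+2c)v_0$.

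If $u+u'=(1+\sqrt2)v$, then $u\ge\sqrt2v$ or $u'\ge v$. By (3.1), therefore, $I_t^{2,\pm}((1+\sqrt2)v)\ge I_t^+(v)\wedge I_t^-(v)$. It follows that $S_2((1+\sqrt2)v)\le2S_0(v)$, and (3.2) gives $v_2\le(1+\sqrt2+o(1))v_0$.

Under A3, $I_t^\pm(u)=(1+o(1))nu^3/\{6f(t)|f'(t)|\}$ uniformly. The minimum of $u^3/q+(v-u)^3$ over $0\le u\le v$ is $v^3/(1+\sqrt q)^2$. Every neighborhood of a maximizer of $f|f'|$ on $J$ contains $n^{1/3+o(1)}$ grid points. Consequently

$$v_q/h\to(1+\sqrt q)^{2/3}\big(2\max_Jf|f'|\big)^{1/3},\qquad q=0,1,2.\tag{3.5}$$

This completes the proof. □

## 4. The smallest valid half-width

We now show that most of the bootstrap's excess width is unavoidable. The benchmark is $v_1$, which under A3 is asymptotic to $4^{1/3}M_n$. We first construct a band that attains it.

Fix $\alpha\in(0,1)$. For $j\ge0$, let $k_j=\lceil e^{\sqrt j}\rceil$ and $\alpha_j=\alpha/\{2(j+1)(j+2)\}$. Let $\mu_j^-<k_j<\mu_j^+$ be the two roots of

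$$D(k_j,\mu)=\log(1/\alpha_j),\qquad D(k,\mu)\equiv k\log(k/\mu)-k+\mu.$$

With order statistics $X_{(i)}$ and $X_{(0)}=0$, define

$$\underline f(X_{(i)})=\max_{j:\,k_j\le n-i}\frac{\mu_j^-}{n(X_{(i+k_j)}-X_{(i)})},\qquad\overline f(X_{(i)})=\min_{j:\,k_j\le i}\frac{\mu_j^+}{n(X_{(i)}-X_{(i-k_j)})}.$$

An empty maximum is $0$ and an empty minimum is $\infty$. Let

$$\rho_n=\max\{0,\ \lambda-\underline f(\tau),\ \overline f(\sigma)-\lambda\},$$

where the maximum also runs over the blocks $(\sigma,\tau]$ that meet $J$, and $\lambda$ is the value of $\hat f_n$ on the block. The middle term is omitted for the block $(X_{(n)},\infty)$.

**Theorem 4.1.** *For every $n$ and every non-increasing density, $P(M_n\le\rho_n)\ge1-\alpha$.*

The limits $\underline f$ and $\overline f$ are only pointwise confidence limits, with no correction for the number of locations. For a nonrandom center, pointwise limits would suffice by the intersection–union principle (Berger [1]). The theorem says that they still suffice when the center is $\hat f_n$.

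*Proof.* Keep $n$ fixed, and write $(k)_m=k(k-1)\cdots(k-m+1)$. For a finite set $\mathbf x\subset(0,\infty)$ of any size, with counting measure $N_{\mathbf x}$, put

$$L_{\mathbf x}(s)=\inf_{0\le r<s}\frac{N_{\mathbf x}(r,s]}{n(s-r)},\qquad R_{\mathbf x}(r)=\sup_{s>r}\frac{N_{\mathbf x}(r,s]}{n(s-r)}.$$

We omit $\mathbf x$ when it is the sample. Almost surely, $f$ is continuous at each observation and no three of the points $(X_{(i)},i/n)$ are collinear.

*Upward errors.* Let $\tau(\mathbf x)$ be the smallest maximizer of $L_{\mathbf x}(s)-f(s\wedge b)$ over $s\in\mathbf x\cap[a,\infty)$, with $\tau(\mathbf x)=\infty$ if this set is empty. Deleting points to the right of $\tau(\mathbf x)$ leaves $L_{\mathbf x}$ unchanged up to $\tau(\mathbf x)$ and cannot increase it afterwards. So *such deletions do not change $\tau(\mathbf x)$*.

For the sample, $L\le\hat f_n$. Among the observations, equality holds exactly at the right endpoints of blocks. Hence, if $\sup_J(\hat f_n-f)>0$, then $\tau$ is the right endpoint of a block meeting $J$, and

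$$\sup_J(\hat f_n-f)=\hat f_n(\tau)-f(\tau\wedge b).$$

This supremum can exceed $\rho_n$ only if $\underline f(\tau)>f(\tau\wedge b)$.

Fix $j$, and write $k=k_j$ and $\mu=\mu_j^-$. Let $A(t)=\{y>t:F(t,y]\le\mu/n\}$, and let $N$ be the number of observations in $A(\tau)$. If the $j$th term of $\underline f(\tau)$ exceeds $f(\tau\wedge b)$, then $N\ge k$. By the deletion property,

$$E(N)_m\le(n)_m\,P\{X_1,\ldots,X_m\in A(\tau(X_{m+1},\ldots,X_n))\}\le\mu^m.$$

Taking $m=k-\lfloor\mu\rfloor$ gives

$$P(N\ge k)\le\prod_{\mu<i\le k}\frac\mu i\le\exp\Big\{-\int_\mu^k\log\frac y\mu\,dy\Big\}=e^{-D(k,\mu)}=\alpha_j.$$

*Downward errors.* Let $\sigma(\mathbf x)$ be the largest maximizer of $f(r\vee a)-R_{\mathbf x}(r)$ over $r\in(\{0\}\cup\mathbf x)\cap[0,b)$. Inserting points to the left of $\sigma(\mathbf x)$ leaves $R_{\mathbf x}$ unchanged from $\sigma(\mathbf x)$ onwards and cannot decrease it elsewhere. An inserted point scores at most the original score of the old candidate just before it. So *such insertions do not change $\sigma(\mathbf x)$*.

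For the sample, $R(r)\ge\hat f_n(r+)$. Among the candidates, equality holds exactly at the left endpoints of blocks. Hence $\sigma$ is the left endpoint of a block meeting $J$, and $\sup_J(f-\hat f_n)=f(\sigma\vee a)-\hat f_n(\sigma+)$. This can exceed $\rho_n$ only if $\overline f(\sigma)<f(\sigma\vee a)$.

Now write $k=k_j$, $\mu=\mu_j^+$ and $A(t)=\{y<t:F(y,t]\le\mu/n\}$. Let $B$ be the event that $F(A(\sigma))=\mu/n$ and that $A(\sigma)$ contains fewer than $k$ observations. If the $j$th term of $\overline f(\sigma)$ is below $f(\sigma\vee a)$, then $B$ occurs.

Draw $m$ further observations, and compute $\sigma'$ from all $n+m$ points. If $B$ occurs and the new points all fall in $A(\sigma)$, then $\sigma'=\sigma$. In that case $A(\sigma')$ contains all the new points and at most $k-1+m$ points altogether. By exchangeability,

$$P(B)(\mu/n)^m\le(k-1+m)_m/(n+m)_m.$$

Taking $m=\lfloor\mu\rfloor-k+1$ gives

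$$P(B)\le\prod_{k\le i\le\mu}\frac i\mu\le\exp\Big\{-\int_k^\mu\log\frac\mu y\,dy\Big\}=e^{-D(k,\mu)}=\alpha_j.$$

The theorem follows because $2\sum_j\alpha_j=\alpha$. □

**Theorem 4.2.** *Let $f$ satisfy A2 and $f(b+\delta)>\delta$, and let $\epsilon>0$.*

*(i) $P_f\{\rho_n\le(1+\epsilon)v_1\}\to1$.*

*(ii) Let $r_n$ be any statistics, possibly randomized, with $\liminf_n\inf P(M_n\le r_n)\ge1-\alpha$, where the infimum is over all densities satisfying A1. Then*

$$\liminf_nP_f\{r_n\ge(1-\epsilon)v_1\}\ge1-\alpha.$$

Thus $\rho_n$ is first-order optimal at every such $f$. Under A3, (3.5) shows that the bootstrap band is wider than this optimum by the factor $\{(1+\sqrt2)/2\}^{2/3}<1.14$.

The proof of (ii) uses the familiar device of hiding perturbations at random locations, as in Dümbgen and Spokoiny [4] and in [3]. Here the perturbations are jumps.

*Proof.* (i) Let $v=(1+\epsilon)v_1$. Suppose $\hat f_n(\tau)-\underline f(\tau)\ge v$ at the right endpoint $\tau=X_{(i)}$ of a block meeting $J$. The other case is symmetric. As in Proposition 3.1, write $v=u_1+u_2$, where $\hat f_n(\tau)\ge f(\tau)+u_2$ unless $u_2=0$, and $\underline f(\tau)\le f(\tau)-u_1$ unless $u_1=0$. When $u_1>0$, we claim that

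$$\mathbb F_n(\tau,s]\le(f(\tau)-u_1)(s-\tau)+o(h^2)\quad(\tau<s\le\tau+Ch).\tag{4.1}$$

For $k_j=O(nh)$ we have $k_j-\mu_j^-=O(\sqrt{nh\log\log n})=o(nh^2)$. So (4.1) holds at the points $s=X_{(i+k_j)}$. Successive $k_j$ in this range differ by $o(nh)$. By (3.3), these points are therefore $o(h)$ apart, and the difference of the two sides of (4.1) varies by $o(h^2)$ between them. This proves the claim.

The argument for (3.4) now gives

$$\int(\psi^+_{\tau,u_2}-\psi^-_{\tau,u_1})\,dZ\ge V-o(h^3),\qquad V=\int(\psi^+_{\tau,u_2})^2+\int(\psi^-_{\tau,u_1})^2.$$

After rounding $\tau$ and $u_2$, the integral has variance $(f(\tau)+o(1))V/n$, and $nV/(2f(\tau))\ge I_\tau^{1,+}(v)$. The union bound and (3.2) give (i).

(ii) We may assume that $\epsilon$ is small. Let $v=(1-\epsilon/2)v_1$ and $I_t=I_t^{1,+}(v)=I_t^{1,-}(v)$. By (3.2), there are $c_1>0$ and a set $T'\subset T$ with disjoint windows inside $J$ such that $\Sigma\equiv\sum_{T'}e^{-I_t}\ge n^{c_1}$. For $t\in T'$, let $\chi_t=\psi^+_{t,u}-\psi^-_{t,v-u}$, where $u$ attains $I_t$.

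Let $\xi_t$ be independent Bernoulli variables with means $\pi_t=n^{c_2}e^{-I_t}/\Sigma$, where $c_2>0$ is small. Put

$$g=f+\sum_{t\in T'}\xi_t\chi_t,\qquad\tilde f=g\Big/\!\int g.$$

The function $g$ is non-increasing and has a jump of size $v$ at each selected $t$. With probability tending to one, the number of selected points is between $n^{c_2}/2$ and $2n^{c_2}$. In that case $\int g=1+o(n^{-1/2})$ and $\tilde f$ satisfies A1.

We show that this mixture cannot be distinguished from $f$. Consider Poisson processes with intensities $n'f$ and $n'g$, where $n'=n+n^{2/3}$. Let $\Lambda_t$ be the likelihood ratio of $n'(f+\chi_t)$ to $n'f$. For fixed $0<\theta<1$,

$$E_f\Lambda_t^{1+\theta}=\exp\{(1+o(1))\theta(1+\theta)I_t\}.$$

The likelihood ratio of the mixture is $\prod_t\{1+\pi_t(\Lambda_t-1)\}$, with independent factors. We have $(\sqrt{1+y}-1)^2\le|y|^{1+\theta}$ for $y\ge-1$, and $I_t\le C\log n$. So the squared Hellinger distance is at most

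$$2\sum_t\pi_t^{1+\theta}E_f\Lambda_t^{1+\theta}\le n^{c_2-\theta(c_1-c_2)+C\theta^2+o(1)}.$$

This tends to zero if we choose first $\theta$ and then $c_2$ small. Each process has at least $n$ points with probability tending to one, and $n$ of them chosen at random form a sample from the normalized intensity. Hence samples of size $n$ from $f$ and from the random density $\tilde f$ have total variation distance $o(1)$.

Now fix a typical $\tilde f$ and sample from it. Since $|\tilde f-f|\le Ch$ near $J$, both (3.3) and the bound on block lengths hold for $\tilde f$. At each selected $t$, apply the lower bound argument of Proposition 3.1 to the non-increasing function

$$g_1=\tilde f+\frac{v}{\int g}\mathbf 1_{(t,t+\kappa h]}.$$

The corresponding events are independent, and each has probability at least $n^{-C\kappa}$. If $C\kappa<c_2$, one of them occurs with probability tending to one. For small $\kappa$ we then have

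$$\sup_J|\hat f_n-\tilde f|\ge v-C\kappa h\ge(1-\epsilon)v_1.$$

By the coverage assumption, $r_n\ge(1-\epsilon)v_1$ with probability at least $1-\alpha-o(1)$ under the mixture. The same therefore holds under $f$. □

## 5. Discussion and open questions

Theorem 3.1 answers the question in [9] under the basic assumptions made there, for which the Grenander estimator is rate optimal. Theorem 2.1 shows that validity survives when all smoothness is dropped. Neither band requires a bandwidth, a derivative estimate or critical values from a limit law.

The bands are conservative, and Theorem 4.2 shows that extra width is necessary. If a half-width is asymptotic to the actual error $M_n$ at even one density satisfying A2 and A3, then it is not uniformly valid over A1 for small $\delta$. This optimality statement concerns bands of constant width centered at $\hat f_n$. Bands of other shapes, such as those in [3, 7], adapt their width locally and may be narrower. The constants in Sections 3 and 4 arise on a logarithmic scale and may be approached slowly.

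The condition on $\gamma_n$ in Theorem 2.1 comes from a union bound over $O(\log n)$ heights. We do not know whether every sequence $\gamma_n\to0$ suffices, or whether the factor $1+\epsilon$ can be removed under A1 alone.

Finally, the proofs rest mainly on the formula (1.1) and on the near independence of data in disjoint intervals. The maximum likelihood estimator for current status data shares both features. We expect similar results there, but we have not proved them.
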